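# Reverse Losses Are Minimax Optimal for Weak-to-Strong Generalization, and Forward Losses Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model trained on a weak teacher's predictions can become more accurate than the teacher, and experiments suggest that reverse KL and reverse cross-entropy (CE) enlarge this gain. We compare these losses with all possible learners. The comparison uses one parameter, the *leakage* $\alpha$: the largest fraction of the entropy of a student's mistakes that the teacher's output explains. For calibrated teachers and student classes containing the truth, we prove three optimality results. With two labels and $\alpha\le 2/5$, the minimax error is $Z^{1/\alpha}$ up to absolute constants, where $Z$ is the teacher's Bhattacharyya coefficient. Reverse CE attains it on every class, convex or not. With any number of labels, reverse KL against a sharpened teacher attains, on convex classes, at most twice the minimax log-loss at leakage $3\alpha$. With many labels and diffuse confusions, there is an all-or-nothing threshold in $\alpha$, and reverse CE reaches it. In contrast, there are teachers for which reverse losses achieve accuracy tending to one while every method based on forward KL has worst-case accuracy tending to zero.

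## 1 Introduction

Language models are increasingly given tasks that their supervisors cannot reliably check. Weak-to-strong generalization (W2SG) (Burns et al., 2023) is a laboratory version of this problem. A small model labels the data, a larger pre-trained model is fine-tuned on those labels, and the student often ends up better than its teacher.

Yao et al. (2025) studied the effect of swapping the arguments of the training loss. In their experiments, reverse KL and reverse CE usually gave more accurate students than the forward losses. They also proved, concurrently with Mulgund and Pabbaraju (2025), that reverse KL improves on the teacher's log-loss by at least the student–teacher misfit. That theorem needs a convex class of probability outputs, which softmax heads do not generally form. It neither guarantees better accuracy nor shows that forward KL is worse. The central question therefore remains: *among all ways of learning from a weak teacher, how good are reverse losses, and can a forward loss do as well?*

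Our starting point is that a calibrated teacher is a noisy channel from the true label, and its log-probabilities are log-likelihoods. Reverse CE adds them up, so it performs maximum-likelihood decoding with the student class as the code. Unlike channel noise, however, the teacher's errors are partly visible to the student, which can imitate them. We bound this dependence by the leakage $\alpha\in[0,1]$ and otherwise let it be arbitrary.

- **Accuracy without convexity.** With $k$ labels, the reverse CE student has error at most $e(k-1)Z^{1/\alpha}$ (Theorem 1). This covers last-layer and full fine-tuning.
- **Optimality.** Learners with unlimited data and computation cannot do substantially better. We prove this up to constant factors for few labels (Theorem 2), up to a tripling of $\alpha$ for every teacher (Theorem 3), and with the exact threshold for many labels (Theorem 4).
- **Separation.** Forward methods can lose nearly half of the error exponent with two labels, and all of their accuracy with many labels (Theorem 5).

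## 2 Related Work

**Weak-to-Strong Generalization.** Misfit bounds compare the losses of student and teacher (Charikar et al., 2024; Mulgund and Pabbaraju, 2025; Yao et al., 2025). Xu et al. (2026) remove convexity at the price of a residual term, and find reverse CE less sensitive to an uncertain teacher. Accuracy bounds are known under conditional independence (Blum and Mitchell, 1998), weak dependence (Abney, 2002) and expansion (Lang et al., 2024). These concern hard pseudolabels. In regression, the gain is governed by feature overlap (Dong et al., 2025) and can be quadratic (Medvedev et al., 2025; Oliveira and Paquette, 2026). We know of no earlier result showing that a reverse loss is optimal among all W2SG learners.

**Forward KL and Reverse KL.** Di et al. (2026) study the arithmetic and geometric averages of several teachers that the two losses produce. They show that the geometric average can better preserve a confident expert. Sriraman et al. (2026) separate offline from on-policy imitation of a noisy expert in sample complexity. Liu et al. (2026) give minimax rates for approximating a teacher in reverse KL. We measure error against the ground truth, and our separations persist with infinite data. Appendix A credits the techniques we borrow.

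## 3 Preliminaries

### 3.1 Classification

Let $X\sim\mathcal P$ have a label $Y\in[k]$ that is a function of $X$. A model $F$ maps inputs to probability vectors, and the truth $F^\star(X)$ is the one-hot vector $\mathbf 1_Y$. We write $\hat Y$ for a label sampled from $F(X)$ and set
$$\mathrm{err}(F)=\Pr(\hat Y\ne Y).$$
The top label of $F$ errs with probability at most $2\,\mathrm{err}(F)$. The losses $\mathrm{KL}(F,G)$ and $\mathrm{CE}(F,G)$ are averaged over $X$, so $\mathrm{KL}(F^\star,F)$ is the log-loss. Logarithms are natural.

The teacher's prediction is $W=F_w(X)$. It has positive entries and takes finitely many values; no bound depends on how many. For $\lambda,m>0$ define
$$Z_{yj}(\lambda)=\mathbb E\big[(W_j/W_y)^\lambda\,\big|\,Y=y\big],\qquad \Psi_\lambda(m)=\mathbb E\log\sum_{j=1}^kZ_{Yj}(\lambda)^m,$$
and let $Z=\max_{y\neq j}Z_{yj}(1/2)$. Since $Z_{yy}=1$, we have $\Psi_{1/2}(m)\le(k-1)Z^m$.

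**Definition 1 (Calibration).** The teacher is *calibrated* if $Y$ is uniform and $\Pr(Y=y\mid W)=W_y$ for all $y$.

For a calibrated teacher, $Z_{yj}(1/2)=k\,\mathbb E\sqrt{W_yW_j}$ is a Bhattacharyya coefficient and can be computed without labels. If $k=2$ and the teacher's top label errs with probability $\varepsilon$, then $2\varepsilon\le Z\le2\sqrt{\varepsilon(1-\varepsilon)}$.

### 3.2 Weak-to-Strong Generalization

The student is chosen from a class $\mathcal F$, for example heads $f\circ h_s$ on a strong representation $h_s$. For $\tau\ge0$, the reverse losses are
$$L_\tau(F)=\mathrm{CE}(F,F_w)-\tau H(\hat Y\mid X).$$
Thus $L_0$ is reverse CE and $L_1$ is reverse KL. For $\tau>0$, minimizing $L_\tau$ is the same as minimizing reverse KL against the teacher at temperature $\tau$. Put
$$\Delta_\tau(F)=L_\tau(F)-L_\tau(F^\star).$$
A minimizer over any class containing $F^\star$ has $\Delta_\tau\le0$.

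**Definition 2 (Leakage).** A model has *leakage at most* $\alpha$ if
$$I(W;\hat Y\mid Y)\le\alpha\,H(\hat Y\mid Y).$$
A class has leakage at most $\alpha$ if all its members do.

Every class satisfies this with $\alpha=1$. Smaller values can be read off the representation, before any training.

**Proposition 1** (Proved in Appendix B.1). *Every head on $h_s$ has leakage at most*

1. *$0$, if $h_s(X)$ and $W$ are independent given $Y$;*
2. *$\rho^2$, if $W$ is any function of weak features $h_w(X)$ and, given each label, $(h_s,h_w)$ is jointly Gaussian with canonical correlations at most $\rho$;*
3. *$1/m$, if $W$ is the first of $m$ variables $W^1,\dots,W^m$ that are i.i.d. given $Y$, and $h_s$ is a function of $Y$ and the multiset $\{W^1,\dots,W^m\}$.*

In the third case, the student treats $m$ paraphrases of an input as identical, while the teacher errs on them independently.

**Definition 3 (Minimax risk).** Fix the law $T$ of $(Y,W)$. An *$\alpha$-instance* is a tuple $(\mathcal P,F_w,\mathcal F,F^\star)$ with this law, in which $F^\star\in\mathcal F$ and $\mathcal F$ has leakage at most $\alpha$. A *learner* knows $T$ and $\alpha$, receives $(\mathcal P,F_w,\mathcal F)$, and outputs any model. We write $\mathrm{err}^*(\alpha)$ and $\mathrm{KL}^*(\alpha)$ for the infimum over learners of the worst-case error and log-loss.

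A learner may use any objective, leave the class, and consult the teacher at test time.

## 4 Theoretical Analysis: Optimality of Reverse Losses in W2SG

Section 4.1 shows that *reverse losses control the student's error on any class*. Section 4.2 shows that *no learner does substantially better*.

### 4.1 Generalization Analysis Without Convexity

**Theorem 1** (Proved in Appendix B.2). *Let the teacher be arbitrary and let $F$ have leakage at most $\alpha$. If $m(\alpha+\lambda\tau)\le1$, then*
$$\mathrm{err}(F)\le e\,\Psi_\lambda(m)+\lambda m\,\Delta_\tau(F).$$
*If moreover $\tau>0$ and $F$ minimizes $L_\tau$ over a convex class containing $F^\star$, then $\mathrm{KL}(F^\star,F)\le\Psi_\lambda(m)/(\lambda m\tau)$.*

Taking $\lambda=1/2$, every reverse CE minimizer on an $\alpha$-instance satisfies
$$\mathrm{err}(F)\le e(k-1)Z^{1/\alpha}.\tag{1}$$
A calibrated binary teacher with error $\varepsilon$ therefore trains a student with error at most $e(4\varepsilon)^{1/(2\alpha)}$. The student need not know $\alpha$.

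The theorem covers linear softmax heads. If the labels are linearly separable in $h_s$, then $F^\star$ is a limit of such heads, so a head within $\delta$ of the infimum has $\Delta_\tau\le\delta$.

**Remark (A label-free certificate).** For a calibrated teacher, $L_0(F^\star)$ is the average entropy of the teacher's predictions. The set $\{F\in\mathcal F:\Delta_0(F)\le0\}$ is therefore known without labels, and it contains $F^\star$. Its diameter in expected total variation bounds the error of each member, whatever the leakage. By Theorem 1, this diameter is at most $2e(k-1)Z^{1/\alpha}$.

**Remark (Noise tolerance).** Let $k=2$, and swap the teacher's two probabilities independently with probability $\eta<1/2$, as in the noise experiment of Yao et al. (2025). Reverse CE becomes $(1-2\eta)L_0$ plus a constant, so (1) is unaffected. Reverse KL becomes equivalent to $L_\tau$ with $\tau=1/(1-2\eta)$, so its guarantee weakens as $\eta\to1/2$.

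We next drop realizability and train on finitely many samples.

**Corollary 1** (Proved in Appendix B.3). *Let $\mathcal F$ be finite with leakage at most $\alpha$, and let $\varepsilon_0=\min_{F\in\mathcal F}\mathrm{err}(F)$. Suppose the teacher's probabilities are at least $\gamma$. Let $\hat F$ minimize reverse CE on $n$ i.i.d. inputs. For $m\alpha\le1$ and $b=\frac m2\log\frac1\gamma$, with probability at least $1-\delta$,*
$$\mathrm{err}(\hat F)\le2e(k-1)Z^m+(2b+1)\varepsilon_0+\frac{4(b+1)^2\log(2|\mathcal F|/\delta)}n.$$

### 4.2 Matching Lower Bounds

**Few labels.** The bound (1) is tight for each individual teacher.

**Theorem 2** (Proved in Appendix B.4). *For every calibrated teacher and $0<\alpha\le2/5$,*
$$\mathrm{err}^*(\alpha)\ge\frac{Z^{1/\alpha}}{10k}.$$

For binary tasks such as reward modeling, reverse CE is thus within a factor $20e$ of the best possible learner.

**Every teacher.** When $k$ is large, pairwise coefficients no longer determine the risk. The next theorem compares reverse losses with the minimax risk directly. Its constants depend neither on $k$ nor on the teacher.

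**Theorem 3** (Proved in Appendix B.5). *Let the teacher be calibrated and $0<\alpha\le1/3$. On every $\alpha$-instance:*

1. *If $\mathcal F$ is convex and $F$ minimizes $L_\alpha$, then $\mathrm{KL}(F^\star,F)\le2\,\mathrm{KL}^*(3\alpha)$.*
2. *If $\mathcal F$ is arbitrary and $F$ minimizes $L_\tau$ for some $\tau\in[0,\alpha]$, then $\mathrm{err}(F)\le6\,\mathrm{KL}^*(3\alpha)$.*

The proof is a reduction. From any model that fools the reverse loss, it builds an instance with the same teacher law that fools every learner. The theorem also prescribes a temperature: sharpen the teacher to $\tau=\alpha$.

**Many labels.** As $k$ grows, a sharp threshold appears at the fraction of the label's information that the teacher holds.

**Theorem 4** (Proved in Appendix B.6).

1. *If the teacher is calibrated and $\alpha\ge I(Y;W)/\log k$, no gain can be guaranteed: $\mathrm{err}^*(\alpha)$ equals the teacher's top-label error, and $\mathrm{KL}^*(\alpha)$ equals its log-loss.*
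2. *Consider calibrated teachers with $k\to\infty$ such that*
$$\frac{\log(kW_Y)}{\log k}\to r\in(0,1)\ \text{ in probability},\qquad\max_{j\ne y}\mathbb E[kW_j\mid Y=y]\le k^{o(1)}.$$
*If $\alpha>r$, then $\mathrm{err}^*(\alpha)\to1$. If $\alpha<r$, the error of reverse CE minimizers tends to $0$, uniformly over $\alpha$-instances.*

The second condition in part 2 says that no particular wrong label is systematically favored. Such teachers are almost never right. Below the threshold, they still train students that are almost always right.

## 5 Separation from Forward Losses

Forward CE equals $-\mathbb E\sum_j\mathbb E[W_j\mid h_s]\log f_j(h_s)$, so it sees only the teacher's conditional mean. Forward KL differs from it by a constant.

**Definition 4 (Forward learner).** A *forward learner* outputs a head on $h_s$ using only $T$, $\alpha$, the law of $h_s(X)$, and the function $\mathbb E[W\mid h_s]$.

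This includes population forward KL with any class of heads, any regularizer, early stopping or post-processing. It includes the auxiliary confidence loss of Burns et al. (2023) and training on labels sampled from the teacher.

**Theorem 5** (Proved in Appendix B.7). *In the instances below, $\mathcal F$ consists of all heads on $h_s$.*

1. *Let $m\ge3$ be odd, $\alpha=1/m$ and $0<\varepsilon\le1/4$. There is a calibrated binary teacher for which reverse CE has error at most $e(3\varepsilon)^m$ on every $\alpha$-instance. Every forward learner has, on some $\alpha$-instance, error at least*
$$\frac12\Big(\frac{\varepsilon}{2m+2}\Big)^{(m+1)/2}.$$
2. *Let $0<\alpha<1/2$. There are calibrated teachers with $k\to\infty$ for which reverse CE and reverse KL both have error tending to $0$, uniformly over $\alpha$-instances. Every forward learner has, on some $\alpha$-instance, accuracy at most $4/(\alpha k^{1/4})$.*

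The suboptimality is not confined to specially chosen teachers. Take labels $\{0,1\}$ and let $t=\log(W_1/W_0)$. With unrestricted heads, common losses predict the sign of $\mathbb E[\varphi(t)\mid h_s]$. Reverse losses use $\varphi(t)=t$, forward losses use $\tanh(t/2)$, and hard pseudolabels use $\operatorname{sign}t$.

**Proposition 2** (Proved in Appendix B.8). *Let the teacher be calibrated, with $t$ symmetrically distributed and not identically zero. Let $\varphi$ be odd and positive on $(0,\infty)$. There are $(1/m)$-instances on which the rule given by $\varphi$ has error $Z_\varphi^{\,m+o(m)}$. Here $Z_\varphi>Z$ unless $\varphi(t)$ is proportional to $t$ on the support of $t$.*

Among these rules, only the one induced by reverse losses has the optimal exponent. Forward KL misses it as soon as $|t|$ takes two nonzero values.

## 6 Conclusion

When a student class can only partly track its teacher's errors, reverse losses extract nearly as much from the teacher as any learner can. Forward losses do not, and no regularizer repairs them in the worst case. The reason is that averaging log-probabilities combines the teacher's evidence correctly, whereas averaging probabilities can destroy it.

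## Limitations

This work is theoretical, and we have not measured leakage in language models. Our optimality results assume calibration, balanced labels and realizability, and they are relative to this measure of dependence. They concern reverse CE and sharpened reverse KL; we do not claim that unsharpened reverse KL is optimal. Theorem 3 loses a factor of three in the leakage. The separations are worst-case statements, and they do not cover forward KL applied after a nonlinear transformation of the teacher. Finally, we do not give an efficient algorithm for minimizing reverse losses over nonconvex classes.

## References

- S. Abney. 2002. Bootstrapping. *ACL*.
- R. Ahlswede and P. Gács. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*.
- V. Anantharam, A. Gohari, S. Kamath, and C. Nair. 2013. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
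- A. Blum and T. Mitchell. 1998. Combining labeled and unlabeled data with co-training. *COLT*.
- C. Burns et al. 2023. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390.
- M. Charikar, C. Pabbaraju, and K. Shiragur. 2024. Quantifying the gain in weak-to-strong generalization. *NeurIPS*.
- I. Csiszár. 1975. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*.
- A. Dembo and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. Springer.
- Q. Di, X. Li, K. Ji, C. Zhang, H. Zhao, and Q. Gu. 2026. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666.
- Y. Dong, Y. Li, Y. Li, J. D. Lee, and Q. Lei. 2025. Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. arXiv:2502.05075.
- E. Erkip and T. Cover. 1998. The efficiency of investment information. *IEEE Transactions on Information Theory*.
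- R. Gallager. 1968. *Information Theory and Reliable Communication*. Wiley.
- A. Ghosh, H. Kumar, and P. S. Sastry. 2017. Robust loss functions under label noise for deep neural networks. *AAAI*.
- D. Haussler and M. Opper. 1997. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*.
- Y. Kong and G. Schoenebeck. 2018. Water from two rocks: Maximizing the mutual information. *EC*.
- H. Lang, D. Sontag, and A. Vijayaraghavan. 2024. Theoretical analysis of weak-to-strong generalization. *NeurIPS*.
- H. Liu, C.-Y. Wei, and J. Zimmert. 2026. Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844.
- M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, and N. Srebro. 2025. Weak-to-strong generalization even in random feature networks, provably. arXiv:2503.02877.
- E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. 2022. A second moment proof of the spread lemma. arXiv:2209.11347.
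- A. Mulgund and C. Pabbaraju. 2025. Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105.
- D. Oliveira and E. Paquette. 2026. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044.
- V. Sriraman, P. Liu, D. Hsu, and A. Block. 2026. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
- A. Xu and M. Raginsky. 2017. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- G. Xu, W. Yao, Z. Wang, and Y. Liu. 2026. Weak-to-strong generalization via Bregman bias–variance decomposition. *ICML*.
- W. Yao, W. Yang, Z. Wang, Y. Lin, and Y. Liu. 2025. Revisiting weak-to-strong generalization in theory and practice: Reverse KL vs. forward KL. arXiv:2502.11107.

# Appendix

## A Discussion of Earlier Techniques

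Leakage is a conditional version of Theil's uncertainty coefficient. It is at most the strong data processing constant (Ahlswede and Gács, 1976) from representation to teacher, given the label. The quantity $(k-1)Z^m$ is the classical union–Bhattacharyya bound for $m$ independent observations (Gallager, 1968), and expressions like $\Psi$ occur in Haussler and Opper (1997). Inequality (1) says that one teacher with leakage $\alpha$ earns the bound of $1/\alpha$ independent teachers.

Kong and Schoenebeck (2018) use a predictor's posterior as a likelihood under exact conditional independence. Our change of measure is standard in information-theoretic generalization bounds (Xu and Raginsky, 2017). Lemma 1(b) is the Pythagorean inequality of Csiszár (1975), which also underlies the misfit bound. The noise remark is the symmetric-loss argument of Ghosh et al. (2017).

Resampling from a posterior is a familiar device in planted models; see Mossel et al. (2022). The mechanism in Theorem 5(1) resembles the confident-expert example of Di et al. (2026), and the fact that a code corrects twice as many erasures as errors.

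## B Main Proof

We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_\mu g\le D_{\mathrm{KL}}(\mu\|\pi)+\log\mathbb E_\pi e^g.\tag{DV}$$
For a given model $F$, write
$$A=\mathbb E\log(W_Y/W_{\hat Y}),\qquad J=I(W;\hat Y\mid Y).$$
Then $\Delta_\tau(F)=A-\tau H(\hat Y\mid X)$.

**Lemma 1.**

(a) *A mixture of models with leakage at most $\alpha$ has leakage at most $\alpha$.*

(b) *If $\tau>0$ and $F$ minimizes $L_\tau$ over a convex class containing $F^\star$, then $\tau\,\mathrm{KL}(F^\star,F)\le-\Delta_\tau(F)$.*

(c) *For every $F$, we have $\Delta_\tau\big(\frac{F+F^\star}2\big)\le\frac12\Delta_\tau(F)-\frac{\tau\log2}2\,\mathrm{err}(F)$.*

*Proof.* The conditional law of $\hat Y$ given $(Y,W)$ is affine in $F$. As functions of this law, $J$ is convex and $H(\hat Y\mid Y)$ is concave. This gives (a).

For $M=(1-u)F+uF^\star$ with $0<u<1$, expanding the entropies gives
$$\Delta_\tau(M)=(1-u)\Delta_\tau(F)-\tau\big[(1-u)\mathrm{KL}(F,M)+u\,\mathrm{KL}(F^\star,M)\big].$$
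In (b) we have $\Delta_\tau(M)\ge\Delta_\tau(F)$, so $\tau\,\mathrm{KL}(F^\star,M)\le-\Delta_\tau(F)$. Let $u\to0$ and apply Fatou's lemma.

For (c), take $u=1/2$ and let $q$ be the probability that $F(X)$ assigns to $Y$. Pointwise, the two divergences sum to
$$(1-q)\log2+q\log\frac{2q}{1+q}+\log\frac2{1+q}.$$
The last two terms have a nonnegative sum by the log-sum inequality. ∎

### B.1 Proof of Proposition 1

Part 1 follows from data processing.

For part 2 we use the Gaussian strong data processing inequality. If $U$–$V_1$–$V_2$ is a Markov chain and $(V_1,V_2)$ is jointly Gaussian with canonical correlations at most $\rho$, then $I(U;V_2)\le\rho^2I(U;V_1)$ (Erkip and Cover, 1998; tensorization in Anantharam et al., 2013). Hence
$$J\le I(h_w;\hat Y\mid Y)\le\rho^2I(h_s;\hat Y\mid Y)\le\rho^2H(\hat Y\mid Y).$$

For part 3, symmetry and conditional independence give
$$mJ=\sum_iI(W^i;\hat Y\mid Y)\le I(W^1,\dots,W^m;\hat Y\mid Y)\le H(\hat Y\mid Y).\qquad∎$$

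### B.2 Proof of Theorem 1

Apply (DV) with $g=\lambda\log(W_j/W_y)$, where $\mu$ is the law of $W$ given $(Y,\hat Y)=(y,j)$ and $\pi$ is its law given $Y=y$. Averaging over $(y,j)$ gives
$$-\lambda A\le J+\mathbb E\log Z_{Y\hat Y}(\lambda).$$
We have $J\le\alpha H(\hat Y\mid Y)$ and $H(\hat Y\mid X)\le H(\hat Y\mid Y)$. Since $m(\alpha+\lambda\tau)\le1$,
$$-\lambda m\,\Delta_\tau(F)\le H(\hat Y\mid Y)+\mathbb E\log Z_{Y\hat Y}(\lambda)^m.$$
For $c\ge0$, add $c\Pr(\hat Y\neq Y)$ to both sides. Conditionally on $Y$, apply the inequality $\sum_jp_j\log(a_j/p_j)\le\log\sum_ja_j$ to the law $p$ of $\hat Y$. This yields
$$c\,\mathrm{err}(F)-\lambda m\,\Delta_\tau(F)\le\mathbb E\log\Big(1+e^c\sum_{j\ne Y}Z_{Yj}(\lambda)^m\Big)\le e^c\,\Psi_\lambda(m).$$
The last step uses $\log(1+ax)\le a\log(1+x)$ for $a\ge1$. The choice $c=1$ proves the first claim. The choice $c=0$, with Lemma 1(b), proves the second. ∎

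### B.3 Proof of Corollary 1

Let $\Lambda=\log(1/\gamma)$, $u=\log(2|\mathcal F|/\delta)/n$ and
$$g_F=\sum_jF_j(X)\log(W_Y/W_j).$$
Then $\mathbb Eg_F=\Delta_0(F)$, and $\hat F$ minimizes the empirical mean $\hat{\mathbb E}g_F$. Also $|g_F|\le\Lambda(1-F_Y(X))$, so $\mathbb Eg_F^2\le\Lambda^2\mathrm{err}(F)$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every $F\in\mathcal F$ satisfies
$$\tfrac m2\big|\mathbb Eg_F-\hat{\mathbb E}g_F\big|\le b\sqrt{2u\,\mathrm{err}(F)}+\tfrac43bu\le\tfrac12\mathrm{err}(F)+(b+1)^2u.$$
Apply this to $\hat F$ and to a model $F_0$ with error $\varepsilon_0$, for which $\frac m2\mathbb Eg_{F_0}\le b\varepsilon_0$. We obtain
$$\tfrac m2\Delta_0(\hat F)\le(b+\tfrac12)\varepsilon_0+\tfrac12\mathrm{err}(\hat F)+2(b+1)^2u.$$
Insert this into Theorem 1 with $\lambda=1/2$ and $\tau=0$, and rearrange. ∎

### B.4 Proof of Theorem 2

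**Proof sketch.** We exchange the two most confusable labels on a rare event. On this event the teacher's output follows, up to truncation, the geometric mean of its two class-conditional laws. The two labelings are then indistinguishable.

*Proof.* Name the labels attaining $Z$ as $0$ and $1$. Let $T_y(w)=\Pr(W=w\mid Y=y)$ and $G=\sqrt{T_0T_1}$. By calibration, $\sum_wG(w)=Z\le1$. Set
$$B=\log\frac1Z,\qquad x=\frac{Z^{1/\alpha-2}}8\le\frac18,\qquad c=xZ,$$
$$\nu=\min(cG,T_0,T_1),\qquad p=\sum_w\nu(w),\qquad z=\frac pc\le Z.$$
When $Y\in\{0,1\}$, let $Y'=1-Y$ with probability $\nu(W)/T_Y(W)$. In all other cases let $Y'=Y$. Both kinds of flip have joint probability $\nu(w)/k$ with $W=w$. Hence $(Y,Y',W)$ and $(Y',Y,W)$ have the same law.

Take $X=(Y,Y',W)$ and $\mathcal F=\{\mathbf 1_Y,\mathbf 1_{Y'}\}$. Either member can serve as the truth, and the learner's input is the same in both cases. Its average error over the two is at least $\frac12\Pr(Y\ne Y')=p/k$. It remains to bound $p$ and the leakage.

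**The mass $p$.** Suppose $\nu<cG$ at a point $w$. Write $v\le v'$ for the two values $T_0(w),T_1(w)$. Then $\sqrt v<c\sqrt{v'}$, so
$$cG-\nu=c\sqrt{vv'}-v\le\frac{c^2v'}4\le\frac{c^2(\sqrt{v'}-\sqrt v)^2}{4(1-c)^2}\le\frac{c^2}2(\sqrt{v'}-\sqrt v)^2.$$
Summing over $w$ gives $cZ-p\le c^2(1-Z)$, that is, $z\ge Z(1-x(1-Z))$. Since $1-Z\le B$,
$$z\ge\tfrac78Z,\qquad\log\tfrac1z\le(1+\tfrac87x)B,\qquad\tfrac7{64}Z^{1/\alpha}\le p\le\tfrac18Z^{1/\alpha}.\tag{2}$$

**The leakage.** For $y\in\{0,1\}$, let
$$J_y=I(W;Y'\mid Y=y)=p\,D_{\mathrm{KL}}\Big(\frac\nu p\,\Big\|\,T_y\Big)+(1-p)\,D_{\mathrm{KL}}\Big(\frac{T_y-\nu}{1-p}\,\Big\|\,T_y\Big).$$
The average of the first term over $y$ is $\sum\nu\log\frac\nu{pG}\le p\log\frac1z$. Bounding KL by $\chi^2$ and using $\nu^2\le c^2T_0T_1$, the second term is at most
$$\frac{\sum\nu^2/T_y-p^2}{1-p}\le\frac{c^2-p^2}{1-p}=p\cdot\frac cz\cdot\frac{1-z^2}{1-p}\le3xp\log\frac1z.$$
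The last step uses $c/z\le8x/7$, $p\le1/8$ and $1-z^2\le2\log(1/z)$. By (2),
$$\tfrac12(J_0+J_1)\le p(1+3x)(1+\tfrac87x)B\le p(B+5xB).$$
Because $Be^{-aB}\le1/(ea)$ for $a>0$, and $\alpha\le2/5$,
$$5xB=\tfrac58Be^{-(1/\alpha-2)B}\le\frac{5\alpha}{8e(1-2\alpha)}\le\alpha\log8.$$
Using (2) again, $\frac12(J_0+J_1)\le\alpha p\log(1/p)$. For $y\in\{0,1\}$ we have $H(Y'\mid Y=y)\ge p\log(1/p)$, and the other labels contribute nothing. So both instances have leakage at most $\alpha$. Finally, $p/k\ge Z^{1/\alpha}/(10k)$ by (2). ∎

### B.5 Proof of Theorem 3

**Proof sketch.** A model that beats the truth in reverse loss need not itself be a plausible truth, because the teacher may be miscalibrated for it. We therefore resample the label from its posterior given the model's answer and the teacher's output. The result is exchangeable with the truth. The small reverse loss forces it to retain much entropy while leaking little.

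**Lemma 2.** *Let $V$ be a finite random variable that determines $W$. Given $V$, let $Y'$ be an independent copy of $Y$. If $I(W;Y'\mid Y)\le\alpha H(Y'\mid Y)$, then*
$$\mathrm{KL}^*(\alpha)\ge H(Y\mid V),\qquad\mathrm{err}^*(\alpha)\ge1-\mathbb E\max_y\Pr(Y=y\mid V).$$

*Proof.* Given $V$, draw independent copies $Y_1,\dots,Y_N$ of $Y$. Let $X=(V,Y_1,\dots,Y_N)$, and let $\mathcal F$ be the convex hull of the models $\mathbf 1_{Y_i}$. By the hypothesis and Lemma 1(a), each choice $F^\star=\mathbf 1_{Y_i}$ gives an $\alpha$-instance.

A learner returns the same model on all $N$ instances. Let $\hat p$ be the empirical law of $Y_1,\dots,Y_N$. Averaged over $i$, the model's log-loss is at least the expected entropy of $\hat p$, and its error is at least $1-\mathbb E\max_y\hat p_y$. As $N\to\infty$, $\hat p$ converges to the law of $Y$ given $V$. Bounded convergence finishes the proof. ∎

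**Lemma 3.** *If the teacher is calibrated and $F$ has leakage at most $\alpha\le1/3$, then $-\Delta_\alpha(F)\le2\alpha\,\mathrm{KL}^*(3\alpha)$.*

*Proof.* Let $H_0=H(\hat Y\mid Y,W)$. The leakage condition reads
$$J\le\alpha(J+H_0).\tag{3}$$
Since $H(\hat Y\mid X)\le H_0$, we have $-\Delta_\alpha(F)\le\alpha H_0-A$. We may therefore assume $A\le\alpha H_0$.

**Two consequences of calibration.** Gibbs' inequality gives
$$H(\hat Y\mid W)\le\mathbb E\log(1/W_{\hat Y})=H(Y\mid W)+A.$$
Expanding $H(Y,\hat Y\mid W)$ in both orders, we get
$$H(Y\mid\hat Y,W)\ge H_0-A.\tag{4}$$
Next, $\mathbb E[kW_j]=1$ for every $j$. So (DV), applied against the product of the marginals of $W$ and $\hat Y$, gives
$$I(W;\hat Y)\ge\mathbb E\log(kW_{\hat Y})=I(W;Y)-A.$$
Expanding $I(W;Y,\hat Y)$ in both orders, we get
$$0\le I(W;Y\mid\hat Y)\le J+A.\tag{5}$$

**Resampling.** Let $V=(\hat Y,W)$ and take $Y'$ as in Lemma 2. Since $Y$ and $Y'$ are conditionally i.i.d. given $V$,
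$$I(W;Y'\mid\hat Y,Y)\le I(W,Y;Y'\mid\hat Y)=I(W;Y'\mid\hat Y)=I(W;Y\mid\hat Y).$$
Together with (5) and (4), this gives
$$I(W;Y'\mid Y)\le J+I(W;Y'\mid\hat Y,Y)\le2J+A,$$
$$H(Y'\mid Y,W)\ge H(Y'\mid Y,V)=H(Y\mid V)\ge H_0-A.$$
By (3) and $A\le\alpha H_0$, we have $2J+A\le3\alpha(2J+H_0)$. Equivalently,
$$(1-3\alpha)(2J+A)\le3\alpha(H_0-A).$$
Hence $(1-3\alpha)I(W;Y'\mid Y)\le3\alpha H(Y'\mid Y,W)$, which rearranges to $I(W;Y'\mid Y)\le3\alpha H(Y'\mid Y)$. Lemma 2 and (4) now yield
$$\mathrm{KL}^*(3\alpha)\ge H_0-A.$$

**Conclusion.** Write $\alpha H_0-A=\alpha(H_0-A)-(1-\alpha)A$. If $A\ge0$, this is at most $\alpha(H_0-A)$. If $A<0$, then (5) and (3) give
$$-(1-\alpha)A\le(1-\alpha)J\le\alpha H_0\le\alpha(H_0-A).$$
In both cases $-\Delta_\alpha(F)\le2\alpha(H_0-A)\le2\alpha\,\mathrm{KL}^*(3\alpha)$. ∎

*Proof of Theorem 3.* Part 1 follows from Lemma 1(b) and Lemma 3.

In part 2, $\Delta_\alpha(F)\le\Delta_\tau(F)\le0$. The model $M=(F+F^\star)/2$ has leakage at most $\alpha$ by Lemma 1(a). Lemma 3 does not require $M\in\mathcal F$, so with Lemma 1(c) we obtain
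$$\frac{\alpha\log2}2\,\mathrm{err}(F)\le-\Delta_\alpha(M)\le2\alpha\,\mathrm{KL}^*(3\alpha).$$
It remains to note that $4/\log2<6$. ∎

### B.6 Proof of Theorem 4

**Part 1.** Take $V=W$ in Lemma 2. Its hypothesis holds because
$$H(Y'\mid Y,W)=H(Y\mid W)\ge(1-\alpha)\log k\ge(1-\alpha)H(Y'\mid Y).$$
The resulting lower bounds are the teacher's log-loss and top-label error. A learner attains them by copying the teacher or its top label.

**Part 2.** Let $\iota=\log(kW_Y)$, so that $\iota\le\log k$.

Suppose $\alpha>r$. Then $I(Y;W)=\mathbb E\iota\le(r+o(1))\log k$, so part 1 applies for large $k$. The teacher's accuracy is
$$\mathbb E\max_jW_j\le\Big(\mathbb E\sum_jW_j^2\Big)^{1/2}=(\mathbb EW_Y)^{1/2}\to0.$$

Suppose $\alpha<r$. Let $p$ be the error of a reverse CE minimizer and $\Gamma=\max_{j\ne y}\mathbb E[kW_j\mid Y=y]$. Use $A\le0$, and then apply (DV) as in B.2 with $g=\log(kW_j)$ on each pair $j\ne y$:
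$$\mathbb E[\iota;\hat Y\ne Y]\le\mathbb E[\log(kW_{\hat Y});\hat Y\ne Y]\le J+p\log\Gamma.$$
The left side is at least $pr\log k-\mathbb E(r\log k-\iota)_+$. Fano's inequality gives $J\le\alpha(\log2+p\log k)$. Therefore
$$p\big((r-\alpha)\log k-\log\Gamma\big)\le\log2+\mathbb E(r\log k-\iota)_+.$$
Calibration gives $\mathbb E(-\iota)_+\le\mathbb Ee^{-\iota}=1$. With $\iota/\log k\to r$ in probability, this makes the right side $o(\log k)$. Since $\log\Gamma\le o(\log k)$, we get $p\to0$ at a rate depending only on the teachers and $\alpha$. ∎

### B.7 Proof of Theorem 5

**Proof sketch.** In each part we build instances that share the law of $h_s$ and the function $\mathbb E[W\mid h_s]$ but have different truths. A forward learner returns the same head on all of them.

**Part 1.** Write $m=2j-1$, and define $q\in(\frac12,1)$ by
$$j(2q-1)=(j-1)(1-2\varepsilon^2).$$
Then $1-q\ge1/(2j)$. The teacher favors a uniformly random label. With probability $1-\varepsilon$ it is *sure* and gives that label probability $1-\varepsilon^2$. Otherwise it is *hesitant* and gives it probability $q$. Draw $Y$ from $W$. This teacher is calibrated and $Z=2\,\mathbb E\sqrt{W_0W_1}\le3\varepsilon$, so (1) gives the upper bound.

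Given $Y$, draw i.i.d. teacher outputs $W^1,\dots,W^m$ and set $W=W^1$. Let $\mathcal E$ be the event that $j$ of them are hesitant and wrong, and the other $j-1$ are sure and right. This event is independent of $Y$, and
$$\Pr(\mathcal E)\ge\Big(\frac\varepsilon{2j}\Big)^j\big((1-\varepsilon)(1-\varepsilon^2)\big)^{j-1}\ge\Big(\frac\varepsilon{4j}\Big)^j.$$
By exchangeability and the choice of $q$, we have $\mathbb E[W\mid Y,\mathcal E]=(\frac12,\frac12)$.

For $\omega\in\{0,1\}$, let $h_s=((-1)^Y,0)$ outside $\mathcal E$ and $h_s=(0,(-1)^{Y+\omega})$ on $\mathcal E$. In both instances the truth is a linear classifier of $h_s$, and the leakage is at most $1/m$ by Proposition 1. A forward learner sees the same input in both, while the truths are opposite on the points $(0,\pm1)$. Its average error is at least $\Pr(\mathcal E)/2$.

**Part 2: the teacher.** Let $a$ be a large integer and $k=a^4$. Let $w^\circ$ have one entry $1/a$, then $a^2-a$ entries $1/a^2$, and zeros elsewhere. Put
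$$w=(1-2^{-a})w^\circ+2^{-a}(1/k,\dots,1/k).$$
Let $W$ be a uniformly random permutation of $w$, and draw $Y$ from $W$. This teacher is calibrated. Its top label $U$ has probability between $7/(8a)$ and $1/a$. Also $c:=\mathbb EW_Y=\sum_iw_i^2$ lies in $[1/k,\,2/a^2]$.

**Reverse losses succeed.** Fix $\lambda\in(0,\frac12-\alpha)$ and $m=1/(\alpha+\lambda)>2$. The vector $w^\circ$ has at most $a^2$ nonzero entries. So for $u\in\{\lambda,1-\lambda\}$ and large $a$,
$$\sum_iw_i^u\le a^{2(1-u)}+k2^{-a\lambda}\le2a^{2(1-u)}.$$
Hence, for $j\ne y$,
$$Z_{yj}(\lambda)=k\,\mathbb E\big[W_y^{1-\lambda}W_j^\lambda\big]\le\frac{\big(\sum_iw_i^{1-\lambda}\big)\big(\sum_iw_i^\lambda\big)}{k-1}\le\frac5{a^2}.$$
By Theorem 1, every minimizer of $L_\tau$ with $\tau\le1$ has error at most $e\,a^4(5/a^2)^m$, which tends to $0$.

**Forward learners fail.** Let $\ell=\lfloor\alpha a/4\rfloor\ge1$. Toss a coin $\xi$ with $\Pr(\xi=1)=\theta$, independently of $(Y,W)$. Form a set $D$ consisting of $Y$ and $\ell$ distinct decoy labels. If $\xi=1$ and $U\ne Y$, one decoy is $U$ and the rest are uniformly random. Otherwise all decoys are uniformly random.

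The construction is invariant under permutations of the labels. So $\mathbb E[W_j\mid Y,D]$ equals $c$ for $j=Y$, a constant $d(\theta)$ on the decoys, and another constant outside $D$. The function $d$ is affine, with
$$d(0)=\frac{1-c}{k-1}\le c,\qquad d(\alpha)\ge\frac\alpha\ell\Big(1-\frac1a\Big)\frac7{8a}\ge\frac\alpha{2a\ell}\ge\frac2{a^2}\ge c.$$
Choose $\theta\le\alpha$ with $d(\theta)=c$. Then $\mathbb E[W\mid Y,D]$ depends only on $D$.

For $\omega\in\{0,\dots,\ell\}$, let
$$h_s=\big(D,\ \mathrm{rank}_D(Y)+\omega\bmod(\ell+1)\big).$$
For each $\omega$, this determines $Y$, so the truth is a head on $h_s$. By permutation invariance, $\xi$ is independent of $(Y,D)$, and hence of $(Y,\hat Y)$ for every head. When $\xi=0$, the variables $D$ and $W$ are independent given $Y$. Therefore
$$I(W;\hat Y\mid Y)\le I(W;\hat Y\mid Y,\xi)=\theta\,I(W;\hat Y\mid Y,\xi=1)\le\alpha H(\hat Y\mid Y),$$
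and each $\omega$ gives an $\alpha$-instance.

Given $D$, the label $Y$ is uniform on $D$. So neither the law of $h_s$ nor the function $\mathbb E[W\mid h_s]$ depends on $\omega$. At a fixed value of $h_s$, the truth runs through all of $D$ as $\omega$ varies. A forward learner's average accuracy is thus at most $1/(\ell+1)\le4/(\alpha a)$. ∎

### B.8 Proof of Proposition 2

Given $Y$, draw i.i.d. teacher outputs $W^1,\dots,W^m$ with log-odds $t_1,\dots,t_m$. Set $W=W^1$, and let $h_s$ consist of $Y$ and the multiset of these outputs. By Proposition 1, the class of all heads gives a $(1/m)$-instance. The rule predicts the sign of $\sum_i\varphi(t_i)$.

Given $Y=1$, the variable $\varphi(t)$ has finite support and positive mean, and it is negative with positive probability. By Cramér's theorem (Dembo and Zeitouni, 1998), the sum is negative, and likewise nonpositive, with probability $Z_\varphi^{\,m+o(m)}$, where
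$$Z_\varphi=\min_{\lambda\ge0}\mathbb E\big[e^{-\lambda\varphi(t)}\,\big|\,Y=1\big].$$
The case $Y=0$ is symmetric. Calibration and the symmetry of $t$ give
$$\mathbb E\big[e^{-\lambda\varphi(t)}\,\big|\,Y=1\big]=\mathbb E\big[W_1e^{-\lambda\varphi(t)}+W_0e^{\lambda\varphi(t)}\big]=\mathbb E\Big[2\sqrt{W_0W_1}\,\cosh\Big(\lambda\varphi(t)-\frac t2\Big)\Big].$$
This is at least $Z$, with equality only if $\lambda\varphi(t)=t/2$ almost surely. ∎
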